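\documentclass[a4paper, 12pt, onecolumn]{ieeeconf}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\stp}{\mathit{stop}}
\newenvironment{proofof}[1]{\medskip\noindent\textbf{Proof of #1.} }{\hfill\QED\medskip}

\title{\LARGE \bf
  On Coordinator Alphabets that Guarantee Local Supervisors\\ in Modular Supervisory Control
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  In this paper, we ask which coordinator alphabets guarantee that nonconflicting local supervisors exist whenever a nonblocking monolithic supervisor exists. Each local supervisor observes its own events and the coordinator events. For a given plant and all conditionally decomposable specifications, we prove the question undecidable with three components. For a given module and all modules it can be composed with, we give a characterization and a polynomial-time test, provided that private uncontrollable events of the module cannot cancel its coordinator transitions or its marking. Without this assumption, the question is PSPACE-hard. For an arbitrary module, we decide in polynomial time whether a single coordinator makes the distributed computation of supervisors succeed in every solvable composition. If so, we construct one with at most one state more than the module.
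\end{abstract}

\section{Introduction and motivation}
  We study the choice of the coordinator alphabet in the control of modular discrete-event systems. In the theory of Ramadge and Wonham~\cite{RW87}, a supervisor disables controllable events so that the plant stays within a specification and can always reach a marked state. For a plant $G_1\|\cdots\|G_n$, monolithic synthesis works on a product of size exponential in $n$, and the resulting supervisor watches all components at once.

  Coordination control aims to avoid both. Komenda, Masopust, and van Schuppen~\cite{KMS} choose an alphabet $\Sigma_k$ that contains the shared events and makes the specification conditionally decomposable. Every component then gets its own supervisor, which observes the events of that component and those of $\Sigma_k$. A small $\Sigma_k$ may leave no solution although a monolithic supervisor exists, whereas the whole alphabet always works and saves nothing. Their paper closes by asking for a characterization of reasonable alphabets that give nonempty solutions. It also leaves open the use of coordinators that restrict the plant.

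  A useful criterion should not require solving the global problem. The conditions used in~\cite{KMS} avoid this in two ways. Some concern the plant and apply to every specification. Others concern one controlled component and apply whatever the other components are. This gives two forms of the question.

  \begin{problem}\label{problem}
    Characterize the alphabets $\Sigma_k$ for which nonconflicting local supervisors exist whenever a nonblocking monolithic supervisor exists,
    \begin{itemize}
      \item[(a)] for a given plant and every conditionally decomposable specification;
      \item[(b)] for a given module, i.e., a component with its local specification, and every partner, i.e., every module that shares exactly $\Sigma_k$ with it. \QEDopen
    \end{itemize}
  \end{problem}

  We show that (a) is undecidable for plants with three components (Theorem~\ref{thm:undec}). Thus, no decidable condition on the plant and the alphabet is both necessary and sufficient.

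  Our main results concern (b). Call a coordinator \emph{faithful} if every partner can compute its supervisor from the coordinator in place of the module, obtaining a correct solution whenever the monolithic problem has one. We characterize the faithful coordinators of an arbitrary module, including those that restrict the plant (Theorem~\ref{thm:char}). Their existence is decidable in polynomial time, and $N+1$ states suffice for a module with $N$ states (Theorem~\ref{thm:poly}). We then consider \emph{race-free} modules, in which private uncontrollable events cannot cancel coordinator transitions or the marking. For these modules, an alphabet has property (b) if and only if it carries a faithful coordinator (Theorem~\ref{thm:suff}). Hence (b) is decidable for them in polynomial time, although it quantifies over all partners and all local supervisors. For modules with races, (b) is PSPACE-hard (Proposition~\ref{prop:hard}).

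  The closest earlier conditions are the observer property~\cite{WW96,wong98,FW10} and output or local control consistency~\cite{ZW90,SB11}. They ensure that one fixed abstraction, the projection of the module, preserves nonblockingness and maximal permissiveness. They are not necessary for the existence of a faithful coordinator, see Section~\ref{sec:comparison}. Further conditions for maximal permissiveness in coordination control are given in~\cite{KMS14,KM23}. The undecidability result of~\cite{Lin14} concerns sublanguages of a specification that is not decomposable, whereas all our specifications are conditionally decomposable.

  Several ideas are borrowed. Quantification over all partners is used in conflict and synthesis equivalence~\cite{MSR06,MMF14}, and supervisors serving all partners resemble dominant strategies~\cite{DF14}. Our tests are a form of refusal testing~\cite{Phillips87}. Theorem~\ref{thm:suff} is analogous to the relation between history-determinism and composition with games~\cite{HP06,BL19}. Interfaces were computed by automata learning in~\cite{CGP03}, and two agents were made to compare tiles in~\cite{BGIZ02}.

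  Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:plant} treats Problem~\ref{problem}(a). Section~\ref{sec:faithful} deals with faithful coordinators and Section~\ref{sec:module} with Problem~\ref{problem}(b). Section~\ref{sec:comparison} compares the results with the observer property, and Section~\ref{sec:app} applies them to $n$ modules. The proofs are in the appendix.

  All generators are finite, and there are no unobservable events. The results concern the existence of solutions, not their maximal permissiveness.

\section{Preliminaries and definitions}\label{sec:prelim}
  We use the standard notions of~\cite{CL08}. We write $s\le t$ if $s$ is a prefix of $t$, $\overline{L}$ for the prefix closure of $L$, and $s^{-1}L=\{t\mid st\in L\}$ for a \emph{residual} of $L$. A \emph{generator} $A$ is a finite deterministic automaton with a partial transition function, generated language $L(A)$, and marked language $L_m(A)$. It may be blocking. The synchronous product is denoted by $\|$ and the set of uncontrollable events by $\Sigma_u$.

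  A language $M\subseteq L(A)$ is \emph{controllable} if $\overline{M}\Sigma_u\cap L(A)\subseteq\overline{M}$. We identify supervisors with their closed-loop languages. Thus, a \emph{supervisor} for $A$ is a nonempty, prefix-closed, and controllable $S\subseteq L(A)$. It is \emph{nonblocking} if $S=\overline{S\cap L_m(A)}$. We call $A$ \emph{solvable} if it has a nonblocking supervisor.

  Fix an alphabet $\Sigma_k$ of \emph{coordinator events}, let $\Sigma_{k,u}=\Sigma_k\cap\Sigma_u$, and let $P$ be the projection onto $\Sigma_k^*$. A \emph{module} is a generator whose alphabet contains $\Sigma_k$. Its other events are \emph{private}. Modules that are composed have disjoint sets of private events. A \emph{partner} of a module $H$ is any module that has no private event in common with $H$.

  \begin{definition}[Local solvability]
    Modules $H_1,\dots,H_n$ are \emph{locally solvable} if there are supervisors $X_i$ for $H_i$ such that $X_1\|\cdots\|X_n$ is a nonblocking supervisor for $H_1\|\cdots\|H_n$. \QEDopen
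  \end{definition}

  The setting of~\cite{KMS} translates as follows. Let $G=G_1\|\cdots\|G_n$, where $G_i$ is over $\Sigma_i$ and all shared events are in $\Sigma_k$, and let $G_k=P(G_1)\|\cdots\|P(G_n)$. Let $P_{i+k}$ be the projection onto $(\Sigma_i\cup\Sigma_k)^*$. A language $K$ is \emph{conditionally decomposable} if $K=P_{1+k}(K)\|\cdots\|P_{n+k}(K)$. For such a regular $K\subseteq L_m(G)$, take modules with
  \begin{equation}\label{eq:modules}
    L(H_i)=L(G_i\|G_k) \qquad\text{and}\qquad L_m(H_i)=P_{i+k}(K)\,.
  \end{equation}
  Their product generates $L(G)$ and marks $K$. It is therefore solvable if and only if $K$ has a nonempty controllable sublanguage. The modules are locally solvable if and only if Problem~1 of~\cite{KMS} has a solution for some nonempty $K'\subseteq K$, namely $K'=K\cap(X_1\|\cdots\|X_n)$. As in~\cite{KMS}, a local supervisor may mark those of its words that never occur in the composition.

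  \begin{definition}[Sufficient alphabet]
    The alphabet $\Sigma_k$ is \emph{sufficient for the plant} $G_1,\dots,G_n$ if the modules~(\ref{eq:modules}) are locally solvable for every regular $K\subseteq L_m(G)$ such that $K$ and $\overline{K}$ are conditionally decomposable and $K$ has a nonempty controllable sublanguage. It is \emph{sufficient for a module} $H$ if $H$ and $T$ are locally solvable for every partner $T$ such that $H\|T$ is solvable. \QEDopen
  \end{definition}

  From now on, $H$ is a module with state set $Q$ of size $N$, transition function $f$, initial state $q_0$, and marked states $Q_m$. By $U(q)$ we denote the set of states reachable from $q$ by zero or more private uncontrollable events.

\section{Alphabets sufficient for a plant}\label{sec:plant}
  We begin with the negative answer to Problem~\ref{problem}(a).

  \begin{theorem}\label{thm:undec}
    It is undecidable whether $\Sigma_k$ is sufficient for a given plant $G_1,G_2,G_3$, even if $\Sigma_k$ is the set of shared events and each of them belongs to all three components. \QED
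  \end{theorem}

  The plants in the proof have blocking states and uncontrollable shared events. A specification assigns tiles to grid positions. The monolithic supervisor needs a tile at every position, while local supervisors need a place where the tiles do not match.

\section{Existence of a faithful coordinator}\label{sec:faithful}
  In a distributed computation, the supervisor of $H$ is computed without the partner, and the supervisor of the partner is computed from a coordinator. We allow any generator over $\Sigma_k$ as a \emph{coordinator}.

  \begin{definition}[Faithful coordinator]
    A coordinator $C$ is \emph{sound} for $H$ if there is a supervisor $X$ for $H$ such that, for every partner $T$ and every nonblocking supervisor $Y$ for $C\|T$, the language $X\|Y$ is a nonblocking supervisor for $H\|T$. It is \emph{complete} if $C\|T$ is solvable for every partner $T$ for which $H\|T$ is solvable. It is \emph{faithful} if it is sound and complete. \QEDopen
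  \end{definition}

  A sound coordinator may restrict the plant. Since $X\|Y$ has to be a supervisor, no uncontrollable event is ever disabled.

\subsection{Characterization}
  Add a \emph{refusal} letter $\tilde u$ for every $u\in\Sigma_{k,u}$, and let $\Delta=\Sigma_k\cup\{\tilde u\mid u\in\Sigma_{k,u}\}$. A \emph{test} is a word over $\Delta$. It asks for its coordinator events in the given order, for the absence of $u$ wherever $\tilde u$ stands, and for a marked state at the end. The projection $\pi:\Delta^*\to\Sigma_k^*$ erases refusals. For a coordinator $C$, let $\hat C$ be $C$ with a self-loop $\tilde u$ at every state where $u$ is undefined, and put $D(C)=L_m(\hat C)$.

  A \emph{region} is a set $V\subseteq Q\times\Delta^*$ that contains $(q_0,\eps)$ and, with every $(q,z)$, all $(q',z)$ for $q'\in U(q)$. A \emph{step} in $V$ joins two pairs of $V$ in one of three ways:
  \begin{itemize}
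    \item $(q,z)\to(f(q,\sigma),z)$, for a private event $\sigma$;
    \item $(q,z)\to(f(q,a),za)$, for $a\in\Sigma_k$; if $a$ is uncontrollable, we also require $(f(q',a),za)\in V$ for all $q'\in U(q)$ at which $a$ is defined;
    \item $(q,z)\to(q,z\tilde u)$, if $u$ is undefined at all states of $U(q)$.
  \end{itemize}

  \begin{definition}\label{def:meets}
    Let $Z\subseteq\Delta^*$. The module $H$ \emph{meets} $Z$ if there is a region in which steps lead from every pair to a pair of $Q_m\times Z$. A region $V$ \emph{secures} a test $t$ if, for all $(q,z)\in V$,
    \begin{itemize}
      \item[(S1)] if $za\le t$ and $a\in\Sigma_k$, then private steps followed by an $a$-step are possible from $(q,z)$; if, moreover, $a$ is uncontrollable and defined at $q$, then $(f(q,a),za)\in V$;
      \item[(S2)] if $z\tilde u\le t$, then $u$ is undefined at $q$ and $(q,z\tilde u)\in V$;
      \item[(S3)] if $z=t$, then private steps lead from $(q,z)$ to $Q_m\times\{t\}$.
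    \end{itemize}
    The module $H$ \emph{guarantees} $Z$ if a single region secures all tests of $Z$. \QEDopen
  \end{definition}

  To meet $Z$, the module has to be able to finish some test of $Z$, which may be selected in reaction to its private events. To guarantee $Z$, it has to stay ready for all of them.

  \begin{lemma}\label{lem:basic}
    If $H$ guarantees $Z$, then it guarantees every subset of $Z$ and meets every set that intersects $Z$. If $H$ meets $Z$, then it meets every superset of $Z$. If $Z$ is given by a deterministic automaton, both properties are decidable in polynomial time. \QED
  \end{lemma}

  \begin{theorem}[Characterization]\label{thm:char}
    A coordinator $C$ is sound for $H$ if and only if $H$ guarantees $D(C)$. It is complete for $H$ if and only if $H$ does not meet $\Delta^*\setminus D(C)$. \QED
  \end{theorem}

\subsection{Computation}
  Theorem~\ref{thm:char} verifies a given coordinator. It remains to find one. The two conditions together force its set of tests to have a small automaton.

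  \begin{lemma}\label{lem:residuals}
    If $H$ guarantees $D\subseteq\Delta^*$ and meets no finite set disjoint from $D$, then $D$ has at most $N$ nonempty residuals. In particular, $D$ is regular. \QED
  \end{lemma}

  \begin{theorem}\label{thm:poly}
    It is decidable in time polynomial in the size of $H$ whether $H$ has a faithful coordinator. If so, all faithful coordinators have the same set $D(C)$. A faithful coordinator with at most $N+1$ states, together with a finite-state supervisor $X$ witnessing its soundness, can then be computed in polynomial time. \QED
  \end{theorem}

  The size bound parallels that of Wong~\cite{wong98} for observers, but it does not assume the observer property.

\section{Alphabets sufficient for a module}\label{sec:module}
  Sufficiency asks less than faithfulness, since both local supervisors may depend on both modules. We now show that the two coincide in the absence of races.

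  \begin{definition}[Race-free module]
    The module $H$ is \emph{race-free} if, for all $q\in Q$ and $q'\in U(q)$, (i) if $q$ is marked, then $U(q')$ contains a marked state, and (ii) if $a\in\Sigma_k$ is defined at $q$, then $f(q'',a)\in U(f(q,a))$ for some $q''\in U(q')$. \QEDopen
  \end{definition}

  This holds, for instance, if private uncontrollable events occur only at unmarked states without coordinator transitions. It also holds if they preserve the marking and commute with coordinator events. Nothing is assumed about the partners.

  \begin{theorem}\label{thm:suff}
    If $H$ has a faithful coordinator, then $\Sigma_k$ is sufficient for $H$. If $H$ is race-free, the converse holds as well. Hence, sufficiency is decidable in polynomial time for race-free modules. \QED
  \end{theorem}

  Thus, if the test of Theorem~\ref{thm:poly} fails for a race-free module, there is a partner with which it has a monolithic solution and no local one. For general modules, we cannot expect a polynomial-time test of sufficiency.

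  \begin{proposition}\label{prop:hard}
    For arbitrary modules, deciding whether $\Sigma_k$ is sufficient is PSPACE-hard, even if $\Sigma_k$ consists of four controllable events. Moreover, there is a module without a faithful coordinator for which $\Sigma_k$ is sufficient. \QED
  \end{proposition}

\section{Comparison with the observer property}\label{sec:comparison}
  Recall that $P$ is an \emph{$M$-observer} if every $s\in\overline{M}$ with $P(s)\le t\in P(M)$ extends to a word of $M$ with projection $t$. It is \emph{locally control consistent} for $H$ if, whenever $svu\in L(H)$ for a word $v$ of private events and $u\in\Sigma_{k,u}$, the word $v$ can be chosen uncontrollable.

  \begin{proposition}\label{prop:observer}
    (i) If $H$ is nonblocking and $P$ is an $L_m(H)$-observer and locally control consistent, then $P(H)$ is a faithful coordinator.

    (ii) Let all coordinator events be controllable. Then $H$ has a faithful coordinator if and only if there is a controllable $M\subseteq L_m(H)$ such that $P$ is an $M$-observer and $P(M)\cap P(M')\neq\emptyset$ for every nonempty controllable $M'\subseteq L_m(H)$. In that case, a generator marking $P(M)$ is faithful. \QED
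  \end{proposition}

  By (ii), the observer property is necessary in that case, but only for a suitable controllable sublanguage, which need not be the supremal one.

  \begin{example}
    Let $\Sigma_k=\{a,b,c\}$ be controllable, and let $H$ be the minimal trim generator of $\bigl(a(gb+gc+db)\bigr)^*$.

    Assume first that the private events $g$ and $d$ are controllable. Then $M=(ag(b+c))^*$ shows that the two-state generator of $(a(b+c))^*$ is faithful. In contrast, the projection becomes an $L_m(H)$-observer only if both $g$ and $d$ are added to $\Sigma_k$. Indeed, if $d$ is hidden, the word $ad$ cannot continue to the $c$ of its cycle. If only $g$ is hidden, the word $ag$ cannot continue with $d$. For $n$ copies of $H$ sharing $\Sigma_k$, the observer extension therefore makes the coordinator the whole plant, with at least $2^n$ states. The product of the faithful coordinators has two reachable states.

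    Now let $g$ and $d$ be uncontrollable. Only the tests in $(ab)^*$ can be guaranteed, while the marked words containing $c$ form a controllable language. There is no faithful coordinator and, since $H$ is race-free, $\Sigma_k$ is not sufficient. If the module runs only once and marks $\{agb,agc,adb\}$, then $M=\{agb,adb\}$ shows that the generator of $\{ab\}$ is faithful. This coordinator restricts the plant. \QEDopen
  \end{example}

\section{Application to modular systems}\label{sec:app}
  Faithful coordinators can be computed independently for the individual modules and then combined.

  \begin{theorem}\label{thm:many}
    Let $H_1,\dots,H_n$ be modules, $n\ge2$. For $i<n$, let $C_i$ be a faithful coordinator for $H_i$ with supervisor $X_i$. Then the following are equivalent: $H_1\|\cdots\|H_n$ is solvable; $C_1\|\cdots\|C_{n-1}\|H_n$ is solvable; $H_1,\dots,H_n$ are locally solvable. If $Y$ is a nonblocking supervisor for $C_1\|\cdots\|C_{n-1}\|H_n$, then $X_1,\dots,X_{n-1}$ and $Y\Sigma_u^*\cap L(H_n)$ form a local solution. \QED
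  \end{theorem}

  \begin{algorithm}[Choice of the alphabet]
    Given $H_1,\dots,H_n$, proceed as follows.
    \begin{enumerate}
      \item Apply Theorem~\ref{thm:poly} to $H_1,\dots,H_{n-1}$.
      \item If one of them has no faithful coordinator, add one of its private events to $\Sigma_k$, add self-loops under this event to the other modules, and return to Step~1.
      \item Compute the supremal nonblocking supervisor $Y$ for $C_1\|\cdots\|C_{n-1}\|H_n$, if there is one, and apply Theorem~\ref{thm:many}.
    \end{enumerate}
  \end{algorithm}

  A module without private events is its own faithful coordinator. Hence, Steps~1 and~2 terminate in time polynomial in the total size of the modules. The algorithm returns a local solution whenever a monolithic one exists, and it needs no further coordinator for nonconflictingness. The cost of Step~3 depends on the product built there, which can still be large.

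\section{Conclusion and further discussion}
  The alphabets that give nonempty solutions for all specifications of a plant cannot be recognized algorithmically. Those that do so for all partners of a race-free module can be recognized in polynomial time, and they come with a coordinator that has at most one state more than the module.

  We have not settled Problem~\ref{problem}(a) for two components, nor the decidability of Problem~\ref{problem}(b) for modules with races. Our necessity statements concern all partners over $\Sigma_k$. An alphabet that fails the test may still work for a particular partner, and the alphabet found by the algorithm need not be minimal. It would be useful to extend the characterization to partners that can constrain only a part of $\Sigma_k$, and to partial observation.

\clearpage
\appendix
  We first collect two standard tools. A set $W$ of states of a generator $A$ is \emph{winning} if no uncontrollable transition leaves $W$ and, from every state of $W$, a path within $W$ leads to a marked state. The states visited by a nonblocking supervisor form a winning set. Conversely, the words whose runs stay in a winning set containing the initial state form a nonblocking supervisor. Thus, $A$ is solvable if and only if its initial state is in the largest winning set $\Win(A)$.

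  The set $\Win(A)$ is obtained by repeating two operations. The first deletes a state with an uncontrollable transition to a deleted state. The second deletes all states that cannot reach a marked state within the remaining states. The \emph{rank} of a deleted state is the number, starting from one, of the operation that deleted it. Every deleted state $x$ satisfies one of the following:
  \begin{itemize}
    \item[(R1)] an uncontrollable transition leads from $x$ to a deleted state of smaller rank;
    \item[(R2)] $x$ is unmarked, and all its transitions lead to deleted states of at most the same rank.
  \end{itemize}

  The second tool is the infimal controllable superlanguage, used as in~\cite{KMS}.

  \begin{lemma}\label{lem:inf}
    Let $X\subseteq L(H)$ and $Y\subseteq L(T)$ be prefix-closed, and let $X\|Y$ be a supervisor for $H\|T$. Then $Y'=Y\Sigma_u^*\cap L(T)$ is a supervisor for $T$, and $X\|Y'=X\|Y$.
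  \end{lemma}
  \begin{proof}
    The first claim is immediate. A shortest word of $(X\|Y')\setminus(X\|Y)$ would extend a word of $X\|Y$ by an uncontrollable event, which contradicts controllability.
  \end{proof}

  \begin{proofof}{Theorem~\ref{thm:undec}}
    A tiling system is a finite set $\Theta$ with relations $R_h,R_v\subseteq\Theta^2$. A tiling is a map $\varphi:\mathbb{Z}^2\to\Theta$ with $(\varphi(i,j),\varphi(i+1,j))\in R_h$ and $(\varphi(i,j),\varphi(i,j+1))\in R_v$ for all $i,j$. Gurevich and Koryakov~\cite{GK72} proved that no algorithm separates the systems without a tiling from those with a tiling that is periodic in both coordinates. We construct a plant for which $\Sigma_k$ is sufficient in the first case and not in the second.

    A \emph{choice} is a triple $(i,j,\theta)$ with $1\le i<j$ and $\theta\in\Theta$. Two choices $(i_1,j_1,\theta_1)$ and $(i_2,j_2,\theta_2)$ with difference $\delta=(i_2-i_1,j_2-j_1)$ form a \emph{defect} in three cases: $\delta=(0,0)$ and $\theta_1\ne\theta_2$; $\delta=(1,0)$ and $(\theta_1,\theta_2)\notin R_h$; $\delta=(0,1)$ and $(\theta_1,\theta_2)\notin R_v$.

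    \emph{The plant.} The shared events are $\tau$, $\stp$, and the alarms defined below. All are uncontrollable. Round $\ell$ is the part of a run after the $\ell$-th $\tau$ and before the next one. In every component, $\stp$ leads to the only marked state, which has no transitions.

    The component $G_3$ executes one of two private uncontrollable events $b\in\{1,2\}$. It then stays in a \emph{ready} state that records $b$ and enables $\stp$ and a self-loop $\tau$.

    In round $0$, the component $G_m$, $m=1,2$, selects the mode \emph{leader} or \emph{player} by a private controllable event. It has a level $h_m(\ell)\in\{0,1,2\}$, with $h_m(-1)=h_m(0)=0$. In each round $\ell\ge1$, until the level is $2$, one private event keeps the level or raises it by one. Afterwards there are no private events. Let $i_m<j_m$ be the rounds in which the level is raised. For a leader, the level events are uncontrollable. For a player, they are controllable, and the event of round $j_m$ also names a tile $\theta_m$. A player thus makes a choice.

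    The state of $G_m$ records the mode, the last two levels, the tile, and the parities of $\ell$, $i_m$, and $j_m$. It is \emph{ready} if the private event of the round, if any, has occurred. The event $\tau$ is enabled at the ready states, and $\stp$ at the ready states of level $2$. A triple of ready states is \emph{forbidden} if
    \begin{itemize}
      \item[(F1)] some $G_m$ is a leader and $b\ne m$; or
      \item[(F2)] the modes differ and the levels differ; or
      \item[(F3)] both are players and $h_1(\ell-1)\le h_2(\ell)\le h_1(\ell)$ fails; or
      \item[(F4)] both are players at level $2$ and their choices, with $\delta$ taken modulo $2$, do not form a defect.
    \end{itemize}
    Every forbidden triple has its own alarm. It is enabled only at the three states of the triple and leads to unmarked states without transitions. Hence, no nonblocking supervisor reaches a forbidden triple. Two players avoid (F3) in all rounds exactly if $\delta\in\{0,1\}^2$. They therefore avoid all forbidden triples exactly if their choices form a defect.

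    \emph{Suppose that $\varphi$ is a periodic tiling.} Let $K_3=L_m(G_3)$. For $m=1,2$, let $K_m$ consist of the marked words of $G_m$ in which it is a leader, or a player with $\theta_m=\varphi(i_m,j_m)$. These languages are regular. Put $K=K_1\|K_2\|K_3$. Every component can finish its private events and then wait for $\stp$, so $\overline{K}=\overline{K_1}\|\overline{K_2}\|\overline{K_3}$. Thus, $K$ and $\overline{K}$ are conditionally decomposable.

    A monolithic supervisor waits for $b$, makes $G_b$ the leader, and lets the other component copy its levels as a player and name the tile given by $\varphi$. This is nonblocking with respect to $K$. Now suppose that a local solution exists, and take a word of $K$ in its closed loop. If some $G_m$ is a leader in this word, the same modes are also allowed together with $b=3-m$, contrary to (F1). So both are players, and $\varphi$ has a defect, which is impossible. Hence, $\Sigma_k$ is not sufficient.

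    \emph{Suppose that there is no tiling.} Let $K\subseteq L_m(G)$ be conditionally decomposable with projections $K_1,K_2,K_3$, and let $S$ be a supervisor with $S=\overline{S\cap K}$. Write $w_m(\xi,\ell)$ for the word in which $G_m$ is a player with choice $\xi$ and stops in round $\ell$. It suffices to find a defect $\xi_1,\xi_2$ such that, with $J=\max(j_1,j_2)$,
    \begin{equation}\label{eq:defect}
      w_1(\xi_1,\ell)\in K_1,\quad w_2(\xi_2,\ell)\in K_2,\quad b\,\tau^\ell\stp\in K_3
      \qquad\text{for all } \ell\ge J,\ b=1,2.
    \end{equation}
    Indeed, the local supervisors that enable only the controllable events of these two choices then avoid all alarms and are nonblocking with respect to $K$.

    The events $\tau$ and $\stp$ are uncontrollable, and nothing follows $\stp$. So if $s\in S$ ends when the second component reaches level $2$, and $b$ has occurred, then $s\tau^*\stp\subseteq K$. We use this fact throughout.

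    Call $b$ \emph{direct} if $S\cap K$ contains a word with the event $b$ and two players. The choices in such a word form a defect and satisfy~(\ref{eq:defect}) for this value of $b$.

    If $b$ is not direct, extend $b\in S$ to a word of $S\cap K$. In it, $G_b$ is a leader and $G_{3-b}$ is a player. From the end of round $0$ on, $S$ has to allow $\tau$ and every level event of the leader. After each of them, the player has to move, since $S$ is nonblocking, and it has to copy the level by (F2). Hence, for all $1\le i<j$, there is a tile $\varphi_{3-b}(i,j)$ such that $w_{3-b}((i,j,\varphi_{3-b}(i,j)),\ell)\in K_{3-b}$ for all $\ell\ge j$. Taking $(i,j)=(1,2)$ also gives $b\,\tau^\ell\stp\in K_3$ for all $\ell\ge2$.

    If some $b$ is direct, select a defect for every direct $b$ and keep one with the largest $J$. It satisfies~(\ref{eq:defect}). Otherwise, both $\varphi_1$ and $\varphi_2$ are defined. If there were no defect between them, they would be equal and would tile the set $\{(i,j)\mid 1\le i<j\}$. This set contains arbitrarily large squares, so the plane could be tiled by compactness. Hence, there is a defect between them, and it satisfies~(\ref{eq:defect}).
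  \end{proofof}

  \begin{proofof}{Lemma~\ref{lem:basic}}
    The claims on subsets and supersets are immediate. Let $V$ secure $t$, and keep only its pairs $(q,z)$ with $z\le t$. By (S1) and (S2), steps lead from every such pair with $z\neq t$ to the next prefix of $t$; note that (S2) applies to all states of $U(q)$. Together with (S3), this shows that $H$ meets $\{t\}$.

    Let $Z$ be given by a complete deterministic automaton, and write $rx$ for the successor of its state $r$ under $x\in\Delta$. Regions and steps can be defined in the same way for pairs $(q,r)$. Read ``$z\in Z$'' as ``$r$ is accepting'', and ``$zx\le t$ for some $t\in Z$'' as ``$rx$ can reach an accepting state''. We call this the \emph{finite form} of Definition~\ref{def:meets}.

    Consider the map that replaces $z$ by the state it reaches. The image of a region with one of the two properties has that property in the finite form, since steps map to steps and every pair of the image has a preimage. Conversely, the full preimage of a region in the finite form has the property, since steps lift. Finally, each requirement on a given pair remains true when the set grows. We can therefore start with all pairs $(q,r)$, repeatedly delete pairs that violate a requirement, and check whether the initial pair remains. This takes polynomial time.
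  \end{proofof}

  To prove Theorem~\ref{thm:char}, we turn sets of tests into partners. Let $Z$ be given by a complete deterministic automaton. The partner $T_Z$ has the states $r$ of this automaton, called \emph{hubs}, and the same initial state. It further has \emph{ports} $[r,x]$ for $x\in\Delta$, ports $[r,\eps]$ for accepting $r$, and a dead state. The transitions are as follows.
  \begin{itemize}
    \item Private controllable events lead from a hub to each of its ports.
    \item The port $[r,a]$, $a\in\Sigma_k$, has one transition, under $a$, to the hub $ra$.
    \item From $[r,\tilde u]$, the event $u$ leads to the dead state, and a private controllable event leads to $r\tilde u$.
  \end{itemize}
  Only the ports $[r,\eps]$ are marked. A marked word of $T_Z$ thus spells a test of $Z$. The partner $T_Z^+$ has, in addition, a private controllable transition from every port back to its hub.

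  \begin{lemma}\label{lem:partner}
    If $H$ meets a regular set $Z$, then $H\|T_Z^+$ is solvable. If $H$ is also race-free, then $H\|T_Z$ is solvable.
  \end{lemma}
  \begin{proof}
    Let $V$ be a witnessing region in the finite form. Let $W$ consist of $V$ and of the states $(q',[r,x])$ for which there is $(q,r)\in V$ with $q'\in U(q)$ such that either $(q,r)$ has an $x$-step in $V$, or $x=\eps$, $q\in Q_m$, and $r$ is accepting. By the definitions of regions and steps, no uncontrollable transition leaves $W$. Every step is realized by a path in $W$, so every state of $V$ reaches a marked state within $W$.

    It remains to consider $(q',[r,x])$. In $T_Z^+$, it returns to $(q',r)\in V$. In $T_Z$, if $x=\tilde u$, it moves to $(q',r\tilde u)\in V$. If $x\in\Sigma_k$, race-freeness gives $q''\in U(q')$ with $f(q'',x)\in U(f(q,x))$, and then $(f(q'',x),rx)\in V$. If $x=\eps$, race-freeness gives a marked state in $U(q')$. Thus, $W$ is winning.
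  \end{proof}

  A supervisor $X$ for $H$ induces the region $V_X=\{(f(q_0,s),z)\mid s\in X,\ P(s)=\pi(z)\}$. We say that $X$ \emph{passes} $t$ if $V_X$ secures $t$. In that case, $\pi(t)\in P(X)$. Since $V_X$ ignores refusals and $X$ is controllable,
  \begin{equation}\label{eq:pass}
    X \text{ passes } t \iff X \text{ passes } \pi(t), \text{ and } \pi(z)u\notin P(X) \text{ whenever } z\tilde u\le t.
  \end{equation}

  \begin{lemma}\label{lem:read}
    Let $X$ be a supervisor for $H$, and let $Y\subseteq L(T_Z)$ be prefix-closed. If $X\|Y$ is a nonblocking supervisor for $H\|T_Z$, then $X$ passes some test of $Z$.
  \end{lemma}
  \begin{proof}
    A marked word of $X\|Y$ projects to a word $y\in Y$ that spells some $t\in Z$. Let $z\le t$ and $s\in X$ with $P(s)=\pi(z)$. Let $y'$ be the prefix of $y$ that has spelled $z$ and entered the next port. Then $P(y')=P(s)$, so some word of $X\|Y$ has the projections $s$ and $y'$. This word extends to a marked word of $X\|Y$.

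    If the port is $[r,a]$, the partner can only execute $a$. Hence, $s$ extends in $X$ by private events followed by $a$. With controllability of $X$, this gives (S1). If the port is $[r,\tilde u]$, then $su\notin L(H)$, for otherwise the dead state would be reached uncontrollably. This gives (S2). If the port is $[r,\eps]$, the partner cannot move, so $s$ extends in $X$ by private events to a marked word. This gives (S3).
  \end{proof}

  \begin{proofof}{Theorem~\ref{thm:char}}
    \emph{Soundness, only if.} Let $X$ witness soundness, and let $t\in D(C)$. Let $Y$ be the set of prefixes of the only marked word of $T_{\{t\}}$. It is a nonblocking supervisor for $C\|T_{\{t\}}$, because $\pi(t)\in L_m(C)$ and $C$ does not enable $u$ when a port for $\tilde u$ is visited. By Lemma~\ref{lem:read}, $X$ passes $t$. Hence, $V_X$ secures all tests of $D(C)$.

    \emph{Soundness, if.} If $D(C)=\emptyset$, then $C\|T$ is never solvable, and there is nothing to prove. Otherwise, take a region securing $D(C)$, in the finite form for $\hat C$ completed by a sink. Let $R$ be the set of its pairs $(q,c)$ for which $c$ can reach a marked state. Let $X_0$ be the set of words of $H\|C$ whose runs stay in $R$. Let $Y$ be a nonblocking supervisor for $C\|T$, and let $s\in X_0\|Y$ lead to the states $q$ of $H$ and $c$ of $C$.

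    A private uncontrollable event possible after $s$ is allowed by $X_0\|Y$, since $R$ is closed under $U$ and $Y$ is controllable. Let $u\in\Sigma_{k,u}$ be possible in $H\|T$ after $s$. Then $u$ is defined at $c$, for otherwise the self-loop $\tilde u$ and (S2) would exclude it at $q$. So $Y$ allows $u$. Since $Y$ is nonblocking, the successor of $c$ can reach a marked state, and $X_0$ allows $u$ by (S1). Thus, $X_0\|Y$ is a supervisor for $H\|T$.

    To extend $s$ to a marked word, extend its projection within $Y$ to a marked word of $C\|T$. Insert private events of $H$ before each coordinator event by (S1), and at the end by (S3). Hence, $X_0\|Y$ is nonblocking. By Lemma~\ref{lem:inf}, with the roles exchanged, $X=X_0\Sigma_u^*\cap L(H)$ witnesses soundness. A generator for $X$ is computable in polynomial time.

    \emph{Completeness, only if.} Let $Z=\Delta^*\setminus D(C)$, and suppose that $H$ meets $Z$. By Lemma~\ref{lem:partner} and completeness, $C\|T_Z^+$ is solvable. Take a path within $\Win(C\|T_Z^+)$ from the initial state to a marked state. Disregarding the returns to hubs, it spells some $t\in Z$ with $\pi(t)\in L_m(C)$. Whenever it visits a port for $\tilde u$, the event $u$ is undefined in $C$, since the dead state is avoided. Thus, $t\in D(C)$, a contradiction.

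    \emph{Completeness, if.} Let $H\|T$ be solvable and $C\|T$ unsolvable. We show that $H$ meets $Z=\Delta^*\setminus D(C)$. Call a state $y$ of $T$ a \emph{witness} for $(q,z)$ if $(q,y)\in\Win(H\|T)$ and one of the following holds:
    \begin{itemize}
      \item $z\notin L(\hat C)$; the witness then has rank $0$;
      \item $z$ leads $\hat C$ to a state $c$ with $(c,y)\notin\Win(C\|T)$; the witness then has the rank of $(c,y)$.
    \end{itemize}
    The pairs that have a witness form a region $V$. We show that steps lead from each of them to $Q_m\times Z$. We use induction on the rank of a witness $y$ and, for equal ranks, on the distance from $(q,y)$ to a marked state within $\Win(H\|T)$.

    Suppose that $(c,y)$ satisfies (R1), with an event that takes $y$ to $y'$. If the event is private, $y'$ is a witness of smaller rank for the same pair. Otherwise, it is some $u\in\Sigma_{k,u}$ defined at $c$. If $u$ is undefined throughout $U(q)$, take the step to $(q,z\tilde u)$, for which $y$ is a witness of rank $0$. If not, note that $(f(q',u),y')\in\Win(H\|T)$ for every $q'\in U(q)$ at which $u$ is defined. So $y'$ is a witness of smaller rank for all the pairs $(f(q',u),zu)$, and private steps followed by a $u$-step lead to one of them.

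    Now suppose that the rank is $0$ or that $(c,y)$ satisfies (R2). If $(q,y)$ is marked, then $z\notin L(\hat C)$ or $c$ is unmarked, so $(q,z)\in Q_m\times Z$. Otherwise, let $\sigma$ be the first event of a shortest path to a marked state within $\Win(H\|T)$, and let it lead to $(q',y')$. By (R2), or because the word is outside $L(\hat C)$, the state $y'$ is a witness for $(q',zP(\sigma))$ of no greater rank, and the distance is smaller. This pair equals $(q,z)$ or is reached from it by a step. For $\sigma\in\Sigma_{k,u}$, the additional requirement on the step holds with the witness $y'$, because no uncontrollable transition leaves $\Win(H\|T)$. This completes the induction.
  \end{proofof}

  \begin{proofof}{Lemma~\ref{lem:residuals}}
    For $q\in Q$, let $D_q$ be the set of tests $t$ such that $H$, started in $q$, meets $\{t\}$. We show that every nonempty residual of $D$ is one of these sets.

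    Let $V$ secure all tests of $D$, let $z\in\overline{D}$, and let $R=\{q\mid (q,z)\in V\}$. For $q\in R$, the set $\{(p,x)\mid(p,zx)\in V\}$ is a region for $H$ started in $q$, and it secures all tests of $z^{-1}D$. Hence, $z^{-1}D\subseteq D_q$ by Lemma~\ref{lem:basic}. Suppose that every $q\in R$ has a test $t_q\in D_q\setminus z^{-1}D$, witnessed by a region $V_q$. Consider the region
    \[
      \{(p,x)\in V\mid x\le z\}\ \cup\ \bigcup_{q\in R}\{(p,zx)\mid (p,x)\in V_q\}\,.
    \]
    From every pair of the first set, (S1) and (S2) give steps to some $(q,z)$ with $q\in R$. This pair belongs to the second set. From every pair of the second set, steps lead to $Q_m\times\{zt_q\mid q\in R\}$. Thus, $H$ meets a finite set disjoint from $D$, a contradiction. Hence, $z^{-1}D=D_q$ for some $q\in R$.
  \end{proofof}

  For a regular $E\subseteq\Delta^*$, define the coordinator $C[E]$ as follows. Its states are the nonempty residuals of $E$ and an unmarked state $\emptyset$ without transitions. The initial state is $E$, and a residual is marked if it contains $\eps$. From $r\ne\emptyset$, an event $a\in\Sigma_k$ leads to $a^{-1}r$ if this set is nonempty. It leads to $\emptyset$ if $a$ is uncontrollable and $a^{-1}r=\tilde a^{-1}r=\emptyset$. Otherwise, it is undefined. By construction,
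  \begin{equation}\label{eq:CE}
    t\in D(C[E]) \iff \pi(t)\in E, \text{ and } \pi(z)u\notin\overline{E},\ \pi(z)\tilde u\in\overline{E} \text{ whenever } z\tilde u\le t.
  \end{equation}

  \begin{proofof}{Theorem~\ref{thm:poly}}
    Assume first that a faithful coordinator $C$ exists, and let $D=D(C)$. By Theorem~\ref{thm:char} and Lemma~\ref{lem:basic}, for every $Z$,
    \begin{equation}\label{eq:oracle}
      H \text{ guarantees } Z \iff Z\subseteq D, \qquad H \text{ meets } Z \iff Z\cap D\ne\emptyset\,.
    \end{equation}
    Thus, $D$ is determined by $H$. For $w\in\overline{L_m(C)}$, we have $w\tilde u\in\overline{D}$ if and only if $wu\notin L(C)$, and then also $wu\notin\overline{D}$. So (\ref{eq:CE}) gives $D(C[D])=D$, and $C[D]$ is faithful by Theorem~\ref{thm:char}. By Lemma~\ref{lem:residuals}, both $C[D]$ and the minimal complete automaton of $D$ have at most $N+1$ states.

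    We find $D$ by the algorithm of Angluin~\cite{Angluin87}. It computes the minimal automaton of an unknown regular language from membership queries and from equivalence queries answered with counterexamples. Its hypotheses have no more states than the target. Its running time is polynomial in the number of these states, the size of the alphabet, and the length of the longest counterexample.

    Membership queries are answered by~(\ref{eq:oracle}) and Lemma~\ref{lem:basic}. Let $E$ be a hypothesis, and let $B_x$ be the set of words of length at most $2N$ with prefix $x$. By~(\ref{eq:oracle}), $D$ and $E$ differ on $B_x$ if and only if $H$ does not guarantee $B_x\cap E$ or meets $B_x\setminus E$. This is decidable in polynomial time. Two inequivalent complete automata with at most $N+1$ states each differ on a word of length at most $2N$. Hence, $x=\eps$ answers the equivalence query. A counterexample is found by extending $x$ letter by letter, keeping a difference on $B_x$, until $x$ itself separates $D$ from $E$.

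    For an arbitrary $H$, run this procedure, and answer no if it fails or exceeds its polynomial time bound. If it returns $E$, test $C[E]$ by Theorem~\ref{thm:char} and Lemma~\ref{lem:basic}, and answer accordingly. A positive answer is verified, and we have shown that it is given whenever a faithful coordinator exists. The supervisor $X$ is constructed in the proof of Theorem~\ref{thm:char}.
  \end{proofof}

  \begin{proofof}{Theorem~\ref{thm:suff}}
    Let $C$ be faithful with supervisor $X$, and let $H\|T$ be solvable. Then $C\|T$ has a nonblocking supervisor $Y$. By Lemma~\ref{lem:inf}, $X$ and $Y\Sigma_u^*\cap L(T)$ form a local solution.

    Conversely, let $H$ be race-free and $\Sigma_k$ sufficient for $H$. Let $D$ be the set of tests passed by at least one supervisor for $H$.

    \emph{Claim 1. If $H$ meets a regular set $Z$, then $Z\cap D\ne\emptyset$.} Indeed, $H\|T_Z$ is solvable by Lemma~\ref{lem:partner}. By sufficiency, there is a local solution, and Lemma~\ref{lem:read} applies.

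    \emph{Claim 2. For every finite nonempty $F\subseteq D$, one supervisor passes all tests of $F$.} By Lemmas~\ref{lem:basic} and~\ref{lem:partner}, $H\|T_{\{t\}}$ is solvable for each $t\in F$. Let $T$ be the disjoint union of these partners with a new unmarked initial state $y_0$. From $y_0$, a private uncontrollable event $d_t$ leads to the initial state of $T_{\{t\}}$. The union of $U(q_0)\times\{y_0\}$ and the sets $\Win(H\|T_{\{t\}})$ is winning. By sufficiency, there is a local solution $X,Y$ for $H$ and $T$. The supervisor $Y$ contains every $d_t$. Hence, $X\|(d_t^{-1}Y)=d_t^{-1}(X\|Y)$ is a nonblocking supervisor for $H\|T_{\{t\}}$. By Lemma~\ref{lem:read}, $X$ passes $t$.

    The regions form a closed subset of the compact space $2^{Q\times\Delta^*}$, and securing a test depends on finitely many pairs. Claim~2 therefore implies that one region secures all tests of $D$, i.e., $H$ guarantees $D$. By Claim~1 and Lemma~\ref{lem:residuals}, $D$ is regular. By Claim~1 again, $H$ does not meet $\Delta^*\setminus D$. In view of Theorem~\ref{thm:char}, it remains to show that $D(C[D])=D$.

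    For $w\in\Sigma_k^*$, the words $wu$ and $w\tilde u$ are not both in $\overline{D}$. Otherwise, Claim~2 would give a supervisor $X$ with both $wu\in P(X)$ and $wu\notin P(X)$. By~(\ref{eq:CE}), $t\in D(C[D])$ thus holds if and only if $\pi(t)\in D$ and $\pi(z)\tilde u\in\overline{D}$ whenever $z\tilde u\le t$.

    Every $t\in D$ has these properties, since by~(\ref{eq:pass}) a supervisor passing $t$ passes every test obtained from $t$ by deleting refusals. Conversely, let $t$ have them. By Claim~2, one supervisor passes $\pi(t)$ and, for each $z\tilde u\le t$, a test beginning with $\pi(z)\tilde u$. By~(\ref{eq:pass}), it passes $t$. Hence, $C[D]$ is faithful. The last statement follows from Theorem~\ref{thm:poly}.
  \end{proofof}

  \begin{proofof}{Proposition~\ref{prop:hard}}
    Deciding whether a nondeterministic finite automaton $A$ accepts $\{0,1\}^*$ is PSPACE-complete~\cite{MS72}. Let $\Sigma_k=\{0,1,2,\#\}$ be controllable. Let $L_1=\{0,1\}^*$, and let $L_2$ be the language of $A$ together with the word $2$.

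    For $i=1,2$, build a block from a nondeterministic automaton for $\#L_i\#$, with its accepting states marked. Precede each of its transitions by a new private uncontrollable event, which makes it deterministic. Add an unmarked \emph{base} state with self-loops under $\Sigma_k$. Private uncontrollable events lead from the base to the initial state of the automaton, and from every other state of the block to the base. The paths from the base to marked states have exactly the projections $\Sigma_k^*\#L_i\#$. The module $H$ starts in a new unmarked state, from which two private controllable events lead to the two bases.

    Let $A$ be universal, so that $L_1\subseteq L_2$, and let $H\|T$ be solvable. Let $W$ be the set of states of $T$ that occur in $\Win(H\|T)$. It contains the initial state, and no uncontrollable transition leaves it, since all of them are private. Every $y\in W$ occurs in $\Win(H\|T)$ together with $q_0$ or a base. Hence, a path within $W$ with projection in $\Sigma_k^*\#L_2\#$ leads from $y$ to a marked state. Let $Y$ keep $T$ within $W$, and let $X$ disable only the entry to the first block. Under $X$, the module can always move privately to the second base and follow such a path. So $X\|Y$ is nonblocking, and $\Sigma_k$ is sufficient.

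    Let $A$ reject $w\in\{0,1\}^*$. Let $T$ choose, by private uncontrollable events, between trim generators of $(\#w\#)^*$ and $(\#2\#)^*$. A monolithic supervisor waits for this choice and enters the first or the second block, respectively. It is nonblocking. In a local solution, the supervisor of $H$ has to allow some block, and that of $T$ allows both choices. But the first block with $(\#2\#)^*$ is blocking, and so is the second block with $(\#w\#)^*$. Hence, $\Sigma_k$ is not sufficient.

    Finally, $H$ guarantees no test. Indeed, every marked state can fall back to its base, where (S3) fails. So a sound coordinator marks nothing. It is then not complete, because $H$ is solvable with the one-state partner marking $\Sigma_k^*$. Any universal $A$ thus gives the second statement.
  \end{proofof}

  \begin{proofof}{Proposition~\ref{prop:observer}}
    (i) Let $C=P(H)$. By the observer property and~(\ref{eq:pass}), the supervisor $L(H)$ passes every test of $D(C)$. In any region, steps from $(q_0,\eps)$ reach only pairs $(f(q_0,s),z)$ with $P(s)=\pi(z)$. If $\pi(z)u\in L(C)$, the observer property and local control consistency give a state of $U(f(q_0,s))$ that enables $u$, so no $\tilde u$-step is possible. Hence, $z\in L(\hat C)$ for all these pairs, and $z\in D(C)$ if $s$ is marked. Thus, $H$ does not meet the complement of $D(C)$, and Theorem~\ref{thm:char} applies.

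    (ii) Here $\Delta=\Sigma_k$ and $D(C)=L_m(C)$. For a region $V$, let $M(V,Z)$ be the set of $s\in L_m(H)$ with $P(s)\in Z$ and $(f(q_0,s'),P(s'))\in V$ for all $s'\le s$. If $V$ shows that $H$ meets $Z$, every word staying in $V$ extends to $M(V,Z)$. This language is then nonempty and controllable. If $V$ secures all tests of $Z$, every word $s$ staying in $V$ with $P(s)\le t\in Z$ extends to a word of $M(V,Z)$ with projection $t$. Then $M(V,Z)$ is controllable, projects onto $Z$, and has the observer property.

    Conversely, for a nonempty controllable $M\subseteq L_m(H)$, the region $V_{\overline{M}}$ shows that $H$ meets $P(M)$. It secures all tests of $P(M)$ if $P$ is an $M$-observer. The stated condition therefore says that $H$ guarantees some set $D=P(M)$ and does not meet its complement. Such a $D$ is regular by Lemma~\ref{lem:residuals}, and Theorem~\ref{thm:char} applies.
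  \end{proofof}

  \begin{proofof}{Theorem~\ref{thm:many}}
    For $0\le j<n$, let $A_j=C_1\|\cdots\|C_j\|H_{j+1}\|\cdots\|H_n$. For $j\ge1$, there is a partner $T$ of $H_j$ with $A_{j-1}=H_j\|T$ and $A_j=C_j\|T$. If $A_0$ is solvable, then so are $A_1,\dots,A_{n-1}$ by completeness. Let $Y$ be a nonblocking supervisor for $A_{n-1}$. Soundness, applied for $j=n-1,\dots,1$, shows that $X_1\|\cdots\|X_{n-1}\|Y$ is a nonblocking supervisor for $A_0$. Lemma~\ref{lem:inf} turns it into the stated local solution. Finally, a local solution makes $A_0$ solvable by definition.
  \end{proofof}

\begin{thebibliography}{99}

\bibitem{Angluin87}
D.~Angluin.
\newblock Learning regular sets from queries and counterexamples.
\newblock {\em Inform. and Comput.}, 75(2):87--106, 1987.

\bibitem{BGIZ02}
D.S. Bernstein, R.~Givan, N.~Immerman, and S.~Zilberstein.
\newblock The complexity of decentralized control of {M}arkov decision processes.
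\newblock {\em Math. Oper. Res.}, 27(4):819--840, 2002.

\bibitem{BL19}
U.~Boker and K.~Lehtinen.
\newblock Good for games automata: From nondeterminism to alternation.
\newblock In {\em Proc. of CONCUR}, 2019.

\bibitem{CL08}
C.G. Cassandras and S.~Lafortune.
\newblock {\em Introduction to Discrete Event Systems}.
\newblock Springer, second edition, 2008.

\bibitem{CGP03}
J.M. Cobleigh, D.~Giannakopoulou, and C.S. P\u{a}s\u{a}reanu.
\newblock Learning assumptions for compositional verification.
\newblock In {\em Proc. of TACAS}, pages 331--346, 2003.

\bibitem{DF14}
W.~Damm and B.~Finkbeiner.
\newblock Automatic compositional synthesis of distributed systems.
\newblock In {\em Proc. of FM}, pages 179--193, 2014.

\bibitem{FW10}
L.~Feng and W.M. Wonham.
\newblock On the computation of natural observers in discrete-event systems.
\newblock {\em Discrete Event Dyn. Syst.}, 20:63--102, 2010.

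\bibitem{GK72}
Yu.Sh. Gurevich and I.O. Koryakov.
\newblock Remarks on {B}erger's paper on the domino problem.
\newblock {\em Siberian Math. J.}, 13:319--321, 1972.

\bibitem{HP06}
T.A. Henzinger and N.~Piterman.
\newblock Solving games without determinization.
\newblock In {\em Proc. of CSL}, pages 395--410, 2006.

\bibitem{KM23}
J.~Komenda and T.~Masopust.
\newblock Supervisory control of modular discrete-event systems under partial observation: Normality.
\newblock arXiv:2302.10666, 2023.

\bibitem{KMS14}
J.~Komenda, T.~Masopust, and J.H. van Schuppen.
\newblock Maximally permissive coordination supervisory control -- towards necessary and sufficient conditions.
\newblock arXiv:1403.4762, 2014.

\bibitem{KMS}
J.~Komenda, T.~Masopust, and J.H. van Schuppen.
\newblock On a distributed computation of supervisors in modular supervisory control.
\newblock arXiv:1609.01458, 2016.

\bibitem{Lin14}
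L.~Lin, A.~Stefanescu, R.~Su, W.~Wang, and A.R. Shehabinia.
\newblock Towards decentralized synthesis: Decomposable sublanguage and joint observability problems.
\newblock In {\em Proc. of ACC}, pages 2047--2052, 2014.

\bibitem{MSR06}
R.~Malik, D.~Streader, and S.~Reeves.
\newblock Conflicts and fair testing.
\newblock {\em Int. J. Found. Comput. Sci.}, 17(4):797--813, 2006.

\bibitem{MS72}
A.R. Meyer and L.J. Stockmeyer.
\newblock The equivalence problem for regular expressions with squaring requires exponential space.
\newblock In {\em Proc. of SWAT}, pages 125--129, 1972.

\bibitem{MMF14}
S.~Mohajerani, R.~Malik, and M.~Fabian.
\newblock A framework for compositional synthesis of modular nonblocking supervisors.
\newblock {\em IEEE Trans. Automat. Contr.}, 59(1):150--162, 2014.

\bibitem{Phillips87}
I.~Phillips.
\newblock Refusal testing.
\newblock {\em Theoret. Comput. Sci.}, 50:241--284, 1987.

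\bibitem{RW87}
P.J. Ramadge and W.M. Wonham.
\newblock Supervisory control of a class of discrete event processes.
\newblock {\em SIAM J. Control Optim.}, 25(1):206--230, 1987.

\bibitem{SB11}
K.~Schmidt and C.~Breindl.
\newblock Maximally permissive hierarchical control of decentralized discrete event systems.
\newblock {\em IEEE Trans. Automat. Contr.}, 56(4):723--737, 2011.

\bibitem{wong98}
K.C. Wong.
\newblock On the complexity of projections of discrete-event systems.
\newblock In {\em Proc. of WODES}, pages 201--206, 1998.

\bibitem{WW96}
K.C. Wong and W.M. Wonham.
\newblock Hierarchical control of discrete-event systems.
\newblock {\em Discrete Event Dyn. Syst.}, 6:241--273, 1996.

\bibitem{ZW90}
H.~Zhong and W.M. Wonham.
\newblock On the consistency of hierarchical supervision in discrete-event systems.
\newblock {\em IEEE Trans. Automat. Contr.}, 35(10):1125--1134, 1990.

\end{thebibliography}
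\end{document}
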